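\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times,parskip}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\makeatletter
\def\thm@space@setup{\thm@preskip=\parskip \thm@postskip=0pt}
\makeatother

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\rank}{rank}

\title{\textbf{Deferred Acceptance on Predicted Windows:\\ Short Proofs from the Definitions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits stable matching when each hospital ranks only a window of residents around a predicted match. McCauley, Moseley, Niaparast, and Singh proved that if the windows contain a stable matching, then resident-proposing deferred acceptance on the windows returns a perfect matching that is stable for the full preferences. We prove this directly from the definitions, using one invariant and no results about the stable matchings of the pruned instance. The same invariant gives their correctness theorem and proposal bound for prefix truncation.

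We also simplify their query lower bound by removing the padding and backup agents from the construction. For $n$ agents per side and error threshold $\eta$, this improves the bound from $\Omega((n-2\eta)^2)$ to $\Omega(n(n-\eta))$, and reduces the number of mispredicted agents from six to four.
\end{abstract}

\section{Introduction}

A hospital in a large residency market can interview only a few of the applicants. It may pass over those it considers too weak, and also those it does not expect to attract. The clearinghouse then runs the deferred-acceptance (DA) algorithm of Gale and Shapley~\cite{GS} on lists that have been cut at both ends. Its outcome should nevertheless be stable for the preferences that the participants really have.

McCauley, Moseley, Niaparast, and Singh~\cite{MMNS} analyze this situation as a problem about algorithms with predictions. Their results concern two questions:
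\begin{enumerate}
\item \textbf{Correctness:} If a stable matching survives the cuts, does DA find one, and with how many proposals?
\item \textbf{Verification:} How hard is it to tell whether a stable matching survives?
\end{enumerate}
We give simpler proofs of the answers to both.

\subsection{Stable Matching with Predictions}

An instance $I$ has $n$ residents and $n$ hospitals, and each agent $a$ has a strict ranking $L(a)$ of the whole opposite side. Each hospital $h$ keeps a \emph{window} $\hat L(h)$, meaning a contiguous part of $L(h)$. Each resident $r$ keeps, in their original order, the hospitals whose windows contain $r$. These lists form the pruned instance $\hat I$. A stable matching $\mu$ of $I$ \emph{survives} if $\mu(h)\in\hat L(h)$ for every hospital $h$.

Both algorithms of~\cite{MMNS} run resident-proposing DA on $\hat I$. Given a predicted rank $\rho_h$ and an error bound $\eta_h$, \textbf{window-truncated DA (WDA)} keeps the ranks in $[\rho_h-\eta_h,\rho_h+\eta_h]$. \textbf{Prefix-truncated DA (PDA)} keeps the ranks in $[1,\rho_h]$.

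\subsection{Our Contributions}

\paragraph{Window-truncated DA.}
The main theorem of~\cite{MMNS}, Theorem~3.4 there, says that the output of WDA is perfect and stable in $I$ whenever some stable matching $\mu$ survives. Its proof first shows that $\mu$ is stable in $\hat I$. It then invokes three classical facts about the output on $\hat I$ (stability, resident-optimality, and hospital-pessimality), and carries a hypothetical blocking pair to one of the two instances.

Our proof (Theorem~\ref{thm:wda}) rests on the single fact that no hospital $h$ rejects $\mu(h)$. We establish it in three sentences, by the first-rejection argument of Gale and Shapley, and deduce the theorem from it directly. The transfer of stability to $\hat I$ and hospital-pessimality disappear, and the proof does not even need the notion of a stable matching of $\hat I$.

\paragraph{Prefix-truncated DA.}
In~\cite{MMNS}, the correctness of PDA has a separate proof, through two transfer statements and the lone-wolf theorem. Here it is a special case of Theorem~\ref{thm:wda}, and the proposal bounds for both algorithms follow from the same invariant (Theorem~\ref{thm:count}). A short count shows that unmatched hospitals certify wrong predictions (Theorem~\ref{thm:certificate}).

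\paragraph{Lower bound.}
The hard instance of~\cite[Theorem~5.1]{MMNS} has four groups on each side: one encodes the input, two pad the lists, and one absorbs displaced agents. Ours has two groups, and a single exchange of partners repairs the prediction. It also gives a stronger statement (Theorem~\ref{thm:lower}). For arbitrary Boolean queries we use the set disjointness theorem, as~\cite{MMNS} does. That is the only outside result used in this paper, and for ordinary list queries we do without it.

\subsection{Related Work}

\paragraph{Stable matchings.}
The argument of Lemma~\ref{lem:invariant} is the one by which Gale and Shapley proved proposer-optimality~\cite[Theorem~2]{GS}; see also~\cite[Claim~2.2]{CT}. Our contribution is to observe that the analysis of windows needs no other part of the classical theory. Truncated lists were used by Immorlica and Mahdian~\cite{IM} to detect stable partners, and by Cai and Thomas~\cite[Section~3]{CT} to move from one stable matching to another. Agarwal and Cole~\cite[Lemma~5.1]{AC} identify restricted edge sets on which DA keeps its original output. The count in Theorem~\ref{thm:certificate} is the standard one behind the decomposition lemma of Knuth~\cite{Knuth} and of Gale and Sotomayor~\cite{GSo}.

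\paragraph{Query lower bounds.}
Ng and Hirschberg~\cite{NH} proved that verifying stability takes $\Omega(n^2)$ deterministic list queries. Gonczarowski, Nisan, Ostrovsky, and Rosenbaum~\cite{GNOR} treated randomized Boolean queries by representing the common elements of two sets as blocking pairs. Both~\cite{MMNS} and this paper use their encoding. Giving each encoding agent an auxiliary partner, as we do, is a device also found in a reduction of K\"unnemann, Moeller, Paturi, and Schneider~\cite[Section~6.3]{KMPS}. Our treatment of list queries is a block-sensitivity argument~\cite{Nisan}, with local changes to the lists in the spirit of~\cite{NH}.

\section{Preliminaries}

We write $x\succ_a y$ if $a$ prefers $x$ to $y$, and $x\succeq_a y$ to allow equality. Being unmatched is worse than any partner. The position of $r$ in $L(h)$ is $\rank_h(r)$, with $1$ the best.

A matching $\mu$ is \emph{stable} if it has no \emph{blocking pair}, that is, no $(r,h)$ with both $h\succ_r\mu(r)$ and $r\succ_h\mu(h)$. Since preferences are strict, this says that if $a$ prefers $b$ to $\mu(a)$, then $b$ prefers $\mu(b)$ to $a$. Stability refers to $I$ unless stated otherwise. A stable matching is perfect, since an unmatched resident and an unmatched hospital would block it.

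In DA, each resident proposes down its pruned list, moving to the next entry only after a rejection. Each hospital holds the best resident who has proposed to it so far and rejects the others. The process ends when every resident is held or has exhausted its list. The held pairs form the output $\hat\mu$. The residents may take their turns in any order.

\section{Window-Truncated DA Algorithm}\label{sec:wda}

In this section the windows are arbitrary, and $\mu$ is a surviving stable matching.

\begin{lemma}\label{lem:invariant}
No hospital $h$ ever rejects $\mu(h)$.
\end{lemma}
\begin{proof}
Consider the first such rejection, in which $h$ rejects $\mu(h)$ in favor of $r$. Since $r\succ_h\mu(h)$, stability gives $\mu(r)\succ_r h$. But $\mu(r)$ is on the pruned list of $r$, so it rejected $r$ before $r$ proposed to $h$, contradicting the choice of the first rejection.
\end{proof}

\begin{theorem}\label{thm:wda}
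If a stable matching $\mu$ survives, then $\hat\mu$ is perfect and stable in $I$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:invariant}, no resident $r$ moves past $\mu(r)$. Hence $\hat\mu(r)\succeq_r\mu(r)$ for all $r$, and $\hat\mu$ is perfect.

Suppose $h\succ_r\hat\mu(r)$. Then $h\succ_r\mu(r)$, so $\mu(h)\succ_h r$ by stability, and $r$ is not above the window of $h$. Thus $r$ either lies below the window, or lies in it and has proposed to $h$. In both cases $h$ prefers $\hat\mu(h)$, which lies in the window and is its best proposer. So $(r,h)$ does not block $\hat\mu$.
\end{proof}

\paragraph{Discussion.}
This is the entire proof of~\cite[Theorem~3.4]{MMNS}. It also shows why each cut is harmless: a resident above the window prefers its final partner to the hospital, and the hospital prefers its final partner to a resident below the window.

\section{Prefix-Truncated DA Algorithm}

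A prefix is a window, so Theorem~\ref{thm:wda} already contains the correctness of PDA~\cite[Theorem~4.4]{MMNS}. We turn to its other two guarantees.

\subsection{Number of Proposals}

The following bound holds for arbitrary windows. Let $b_h$ be the last rank in the window of $h$, and let $\mathcal M$ be the set of surviving stable matchings.

\begin{theorem}\label{thm:count}
If $\mathcal M\neq\emptyset$, then the number of proposals is at most
\[
\min_{\mu\in\mathcal M}\ \sum_h \bigl(b_h-\rank_h(\mu(h))+1\bigr),
\]
and $\hat\mu$ is the unique minimizer.
\end{theorem}
\begin{proof}
Fix $\mu\in\mathcal M$. If $r\succ_h\mu(h)$, then $\mu(r)\succ_r h$, so $r$ never proposes to $h$ by Lemma~\ref{lem:invariant}. Every proposer to $h$ therefore has rank between $\rank_h(\mu(h))$ and $b_h$, which gives the bound. In particular, $\rank_h(\hat\mu(h))\geq\rank_h(\mu(h))$ for every $h$. As $\hat\mu\in\mathcal M$ by Theorem~\ref{thm:wda}, it is the unique minimizer.
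\end{proof}

For WDA the bound is at most $\sum_h(2\eta_h+1)$. For PDA we recover~\cite[Lemma~4.5 and Theorem~4.6]{MMNS}; see also the remark at the end of this section.

\subsection{Adapting to Incorrect Predictions}

We now drop the assumption that a stable matching survives. Taking $\mu$ to be hospital-optimal in the next theorem gives~\cite[Theorem~4.7]{MMNS}.

\begin{theorem}\label{thm:certificate}
Suppose all windows are prefixes, and let $\mu$ be any stable matching. Every hospital $h$ with $\mu(h)\in\hat L(h)$ is matched in $\hat\mu$.
\end{theorem}
\begin{proof}
Because residents propose in order and hospitals keep their best proposers,
\begin{equation}\label{eq:local}
r\in\hat L(h)\ \text{ and }\ r\succ_h\hat\mu(h)\quad\Longrightarrow\quad\hat\mu(r)\succ_r h.
\end{equation}
Let $S=\{h:\mu(h)\in\hat L(h)\text{ and }\mu(h)\succ_h\hat\mu(h)\}$. Any counterexample to the theorem belongs to $S$. Take $h\in S$ and put $r=\mu(h)$. By~\eqref{eq:local}, $r$ prefers $h'=\hat\mu(r)$ to $h$. Stability gives $\mu(h')\succ_{h'}r=\hat\mu(h')$, and since $\hat L(h')$ is a prefix containing $r$, we get $h'\in S$. Thus $\hat\mu$ matches the $|S|$ residents of $\mu(S)$ into $S$, leaving no hospital of $S$ unmatched.
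\end{proof}

\paragraph{Remark.}
For prefixes, \cite{MMNS} takes the minimum in Theorem~\ref{thm:count} over the stable matchings of $\hat I$, which are the matchings within $\hat I$ that satisfy~\eqref{eq:local}. When $\mathcal M\neq\emptyset$, this is the same set. Every member of $\mathcal M$ satisfies~\eqref{eq:local}. Conversely, a matching within $\hat I$ that satisfies~\eqref{eq:local} is perfect by the proof just given. It is then stable in $I$, since a prefix that contains a hospital's partner contains everyone the hospital prefers.

\section{Lower Bound}

A predicted perfect matching $\nu$ has \emph{maximum error at most $\eta$} if some stable matching $\mu$ satisfies $|\rank_h(\mu(h))-\rank_h(\nu(h))|\leq\eta$ for all hospitals $h$. Our proof applies unchanged if this condition is imposed on the residents too.

We treat two query models. A \emph{Boolean query} is any yes/no question about the lists of one side. A \emph{list query} asks one agent for the entry at a given rank, the rank of a given entry, or the better of two given entries. Algorithms may be randomized, with error probability at most $1/3$.

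\begin{theorem}\label{thm:lower}
Let $n\geq3$ and $0\leq\eta\leq n-2$ be integers. In either model, deciding whether a predicted matching has maximum error at most $\eta$ takes $\Omega(n(n-\eta))$ queries in the worst case. This holds even under the promise that the prediction differs from a stable matching on at most four agents.
\end{theorem}

The construction for~\cite[Theorem~5.1]{MMNS} requires $\eta<n/2$, and in that range $n(n-\eta)\geq(n-2\eta)^2$. Four agents is best possible, since two distinct perfect matchings differ on at least four.

\paragraph{Constructing the stable matching instance.}
Split $\{1,\dots,n\}$ into groups $X$ and $Y$ with $|Y|=\max\{\eta+1,\lceil n/2\rceil\}$. Then $|X|=\min\{n-\eta-1,\lfloor n/2\rfloor\}\geq(n-\eta)/3$, so
\[
|X||Y|\geq n(n-\eta)/6.
\]
The agents $r_k$ and $h_k$ belong to the group of their index $k$. Given $A,B\subseteq X\times Y$, the lists for $i\in X$ and $j\in Y$ are as follows, with any order inside each block:
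\begin{align*}
L(h_i)&=[\,\{r_k:(i,k)\in A\}\mid r_i\mid\text{the rest}\,],\\
L(r_j)&=[\,\{h_k:(k,j)\in B\}\mid h_j\mid\text{the rest}\,],\\
L(r_i)&=[\,h_i\mid\text{the rest}\,],\\
L(h_j)&=[\,r_j\mid\text{the other $Y$-residents}\mid\text{the $X$-residents}\,].
\end{align*}

\paragraph{Predicted matching.}
Let $\nu$ match $r_k$ with $h_k$ for every $k$. Its blocking pairs are exactly the pairs $(r_j,h_i)$ with $(i,j)\in A\cap B$. In particular, if $A$ and $B$ are disjoint, then $\nu$ is stable and has error zero.

\begin{lemma}\label{lem:far}
If $A\cap B\neq\emptyset$, then the maximum error of $\nu$ exceeds $\eta$.
\end{lemma}
\begin{proof}
Within their own group, $r_k$ and $h_k$ are each other's first choices. A stable matching with no pair across the groups would therefore equal $\nu$, which is unstable. So every stable matching crosses the groups and, being perfect, gives some $Y$-hospital an $X$-resident. That hospital's partner is at least $|Y|>\eta$ ranks below the predicted one.
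\end{proof}

\begin{lemma}\label{lem:swap}
If $A\cap B=\{(i,j)\}$, then exchanging the partners of $h_i$ and $h_j$ in $\nu$ gives a stable matching.
\end{lemma}
\begin{proof}
Only $r_i$ and $h_j$ become worse off, and they are now matched to each other. No agent ranks either of them above its partner in $\nu$, so neither is in a blocking pair. Any blocking pair thus consists of agents who are no worse off, and so it also blocks $\nu$. The only candidate is $(r_j,h_i)$, which is now matched.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By the two lemmas, instances with $|A\cap B|\leq1$ satisfy the promise, and on them the algorithm decides whether $A$ and $B$ are disjoint. Suppose it makes at most $q$ queries.

\emph{Boolean queries.} The set disjointness theorem~\cite{KS,Razborov} states that two parties, each holding a subset of an $N$-element set, must exchange $\Omega(N)$ bits to decide disjointness with error at most $1/3$. It holds even with shared randomness and the promise that the subsets share at most one element. Order each block of the lists by index. Then $A$ determines the hospitals' lists and $B$ determines the residents' lists, so the parties can simulate each query with one bit. Hence $q=\Omega(|X||Y|)$.

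\emph{List queries.} Choose $\lfloor|Y|/2\rfloor$ disjoint pairs $(j,j')$ in $Y$, and let $J$ be the set of their first members. Fix an instance $I_0$ with the disjoint sets $A=X\times J$ and $B=X\times(Y\setminus J)$. For each $i\in X$ and each chosen pair, exchanging $r_j$ and $r_{j'}$ on $L(h_i)$ gives a variant with $A\cap B=\{(i,j')\}$. Any one query distinguishes at most two variants from $I_0$. For each variant, the run on $I_0$ must make a distinguishing query with probability at least $1/3$, since the correct outputs differ. Summing over the variants gives $2q\geq|X|\lfloor|Y|/2\rfloor/3$. As $|Y|\geq2$, we again have $q=\Omega(|X||Y|)$.
\end{proof}

\section{Conclusion}

The stability and efficiency of DA on predicted windows both follow from the fact that it never rejects a pair of a surviving stable matching. This treats windows and prefixes together, with no structure theory for the pruned instance. Checking that a stable matching survives takes quadratically many queries for every error threshold up to a fixed fraction of $n$ less than one, even when a single exchange of partners would repair the prediction.

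\begin{thebibliography}{99}

\bibitem{AC} I.~Agarwal and R.~Cole. Stable matching: Choosing which proposals to make. In \emph{ICALP}, 2023. Numbering as in arXiv:2204.04162.

\bibitem{CT} L.~Cai and C.~Thomas. Representing all stable matchings by walking a maximal chain. arXiv:1910.04401, 2019.

\bibitem{GS} D.~Gale and L.~S. Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69(1):9--15, 1962.

\bibitem{GSo} D.~Gale and M.~Sotomayor. Some remarks on the stable matching problem. \emph{Discrete Applied Mathematics}, 11(3):223--232, 1985.

\bibitem{GNOR} Y.~A. Gonczarowski, N.~Nisan, R.~Ostrovsky, and W.~Rosenbaum. A stable marriage requires communication. \emph{Games and Economic Behavior}, 118:626--647, 2019. arXiv:1405.7709.

\bibitem{IM} N.~Immorlica and M.~Mahdian. Marriage, honesty, and stability. In \emph{SODA}, 2005.

\bibitem{KS} B.~Kalyanasundaram and G.~Schnitger. The probabilistic communication complexity of set intersection. \emph{SIAM Journal on Discrete Mathematics}, 5(4):545--557, 1992.

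\bibitem{Knuth} D.~E. Knuth. \emph{Mariages stables et leurs relations avec d'autres probl\`emes combinatoires}. Presses de l'Universit\'e de Montr\'eal, 1976.

\bibitem{KMPS} M.~K\"unnemann, D.~Moeller, R.~Paturi, and S.~Schneider. Subquadratic algorithms for succinct stable matching. arXiv:1510.06452.

\bibitem{MMNS} S.~McCauley, B.~Moseley, H.~Niaparast, and S.~Singh. Stable matching with predictions: Robustness and efficiency under pruned preferences. arXiv:2602.02254, 2026.

\bibitem{NH} C.~Ng and D.~S. Hirschberg. Lower bounds for the stable marriage problem and its variants. \emph{SIAM Journal on Computing}, 19(1):71--77, 1990.

\bibitem{Nisan} N.~Nisan. CREW PRAMs and decision trees. \emph{SIAM Journal on Computing}, 20(6):999--1007, 1991.

\bibitem{Razborov} A.~A. Razborov. On the distributional complexity of disjointness. \emph{Theoretical Computer Science}, 106(2):385--390, 1992.

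\end{thebibliography}

\end{document}
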